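# THE COMMUNICATION COST OF APPROXIMATE FAIRNESS FOR DISTRIBUTED DATA SUMMARIZATION k-CENTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one-round distributed fair $k$-center, $\ell$ workers summarize points from $m$ groups, and a coordinator chooses centers under group quotas that sum to $k$. Known algorithms for general metrics send $km$ points per worker, $m$ times more than unconstrained $k$-center needs. We ask how much of this overhead disappears when every quota may be exceeded by a factor $\alpha$. We give a deterministic 7-approximation that sends $k\lceil m/\alpha\rceil$ points per worker. Our main result is that this communication is optimal up to a factor $m^{o(1)}$ whenever $\alpha\le \ell k^{o(1)}$, and up to a constant factor when $\ell\ge m$. The lower bound holds for arbitrary randomized messages, for every approximation ratio, and on the real line. In particular, two workers need $km^{1-o(1)}$ bits even to respect the quotas within a constant factor. The proof rests on a new family of nearly complete bipartite graphs. These graphs also show that one-pass $n^{o(1)}$-approximate load balancing requires $n^{2-o(1)}$ bits. Finally, some restriction on $\alpha$ is necessary: $O(k)$ points per worker suffice for violation $O(\ell k^{0.32})$. This last result improves the $O(n^{1/3})$ ratio of Konrad and Rosén for one-way load balancing.

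## 1 INTRODUCTION

A summary of a dataset should be close to every record and should not be dominated by one part of the population. *Data-summarization fair $k$-center* (DSFkC) expresses both goals (Kleindessner et al., 2019; Chiplunkar et al., 2020). The input points belong to $m$ groups, group $j$ may supply at most $k_j$ centers, and the covering radius is to be minimized.

When the data are spread over $\ell$ workers, fairness has a visible price. For unconstrained $k$-center, one message of $k$ points per worker gives a constant approximation (Malkomes et al., 2015). For DSFkC, Anonymous (2027) obtain ratio 7 by sending $k$ points *from each group*. A worker cannot know which quotas the rest of the data will use up, so it prepares for every possibility. With many groups, its message is quadratic in $k$.

Exact quotas are brittle, and one might expect that a little slack removes the factor $m$. Applications can often tolerate such slack. This raises the question studied here: *how much communication is saved if each quota may be exceeded by a factor $\alpha$?*

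Over a wide range of parameters, the answer is a factor $\alpha$ and essentially no more. The difficult case is that of few workers. There we need a single worker's data to contain many hidden tasks, each of which can be completed with small violation only by using its own small set of records. We build such data from lattice points on high-dimensional spheres. The spheres determine only which groups occur in which clusters, and the clustering instance itself lies on a line.

### 1.1 Related Work

**Centralized fair center selection.** DSFkC has polynomial-time 3-approximations (Chen et al., 2016; Jones et al., 2020). Improving this ratio is NP-hard (Thejaswi, 2026).

**Distributed and streaming fair center selection.** Chiplunkar et al. (2020) achieve ratio $17+\varepsilon$ with $O(km)$ records per worker. Anonymous (2027) lower the ratio to $7+\varepsilon$ with group-wise summaries and a flow computation, on which Section 3 builds. They also show that subset summaries with local distance access need linear communication to beat ratio 5. Kale (2019) proves that one-pass algorithms for partition-matroid center need $\Omega(k^2)$ bits for any ratio. These lower bounds concern exact quotas.

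**Load balancing.** For well-separated clusters and unit quotas, minimizing the violation is the *load-balancing*, or *semi-matching*, problem: assign each client of an $n$-vertex bipartite graph to an adjacent server so as to minimize the maximum load. Konrad & Rosén (2016) give a one-pass $O(\alpha)$-approximation in $\tilde O(n^2/\alpha^2)$ space for $\alpha\le\sqrt n$. They also give a two-party one-way $O(n^{1/3})$-approximation that sends $O(n)$ edges. Assadi et al. (2025) reduce the one-way complexity to the maximum density of graphs that they call *Matching-Contractors*. Their construction gives a lower bound of $n^{1+\Omega(\varepsilon^2)}$ bits for ratio $n^{1/4-O(\varepsilon)}$. To our knowledge, no near-quadratic lower bound was known for large constant ratios.

**Techniques from matching lower bounds.** Our use of spheres and the parallelogram law follows Behrend (1946) and the dense induced-matching graphs of Alon et al. (2012). Induced matchings are not enough here, because the remaining neighbors of the matched clients must fit into a set much *smaller* than the matching. Hiding private vertices among shared ones by random relabeling is an idea from Konrad (2015) and Assadi et al. (2016). Lemma 5 adapts the construction of Assadi et al. (2025).

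### 1.2 Contributions

All radius guarantees are relative to the optimum under the original quotas.

- **Upper bound.** A deterministic polynomial-time protocol achieves ratio 7 and violation $\alpha$ in general metrics with $k\lceil m/\alpha\rceil$ records per worker (Theorem 1).
- **Communication lower bound.** For every $\delta>0$ there is $\gamma>0$ such that, for all $\ell\ge2$ and $\alpha\le\ell k^\gamma$, the total communication $\ell k\lceil m/\alpha\rceil$ cannot be improved by more than a factor $O(m^\delta)$. For $\ell\ge m$ it is optimal up to a constant, for every $\alpha$ (Theorem 2).
- **Large violations.** Ratio 7 and violation $O(\ell k^{0.32})$ are achievable with $O(k)$ records per worker, if computation is unrestricted (Theorem 3).
- **Load balancing.** The one-way and one-pass complexity is $n^{2-o(1)}$ for every ratio $n^{o(1)}$ (Corollary 1). With $O(n)$ edges, one-way protocols achieve ratio $O(n^{0.32})$ (Corollary 2).

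## 2 PRELIMINARIES

We write $[s]=\{1,\dots,s\}$. Entropy $H$ and mutual information $I$ are measured in bits. For a subset $C$ of a finite metric space $(P,d)$, let $\mathrm{cost}(C)=\max_{p\in P}d(p,C)$.

**Definition 1** (DSFkC with violation)**.** *The set $P$ is divided into groups $G_1,\dots,G_m$ with nonnegative integer quotas $k_1,\dots,k_m$ of sum $k$. For an integer $\alpha\ge1$, a set $C\subseteq P$ is* $\alpha$-feasible *if $|C\cap G_j|\le\alpha k_j$ for all $j$.*

We fix a 1-feasible set $C^*$ of minimum cost $r^*$ and assume $r^*<\infty$. Assigning points to their nearest centers in $C^*$ gives at most $k$ *optimal clusters*, each of diameter at most $2r^*$.

**Definition 2** (One-round protocol)**.** *Worker $i\in[\ell]$ holds a part $P_i$ of $P$ with its group labels, and the quotas are public. The workers simultaneously send one message each to a coordinator. In a* $(\rho,\alpha)$-protocol*, the coordinator outputs, with probability at least $2/3$, an $\alpha$-feasible set of cost at most $\rho r^*$.*

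Our algorithms send only labeled input points, called *records*, and return at most $k$ centers. Our lower bounds allow arbitrary prefix-free messages, shared randomness, unlimited computation, and more than $k$ centers. They bound the worst-case total length of the messages.

## 3 A 7-APPROXIMATION WITH $k\lceil m/\alpha\rceil$ RECORDS PER WORKER

Number the groups so that $k_1\ge\dots\ge k_m$, and put $q=\lceil m/\alpha\rceil$.

### 3.1 Local computation

**Key idea.** A point can be dropped if a nearby point of its own group is kept. It can also be dropped if $q$ groups with quotas at least as large are represented nearby, since those groups can share its load.

**Algorithm 1: Local Filtering**

```
Fix an ordering of P_i by nondecreasing group index;
for τ in {0} ∪ {distances within P_i}, in increasing order, do
    Γ_i ← ∅;
    for each p in P_i, in the fixed order, do
        S ← the groups that have a point of Γ_i within distance τ of p;
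        if the group of p is not in S and |S| < q then add p to Γ_i;
    if |Γ_i| ≤ kq then send Γ_i and stop;
```

**Lemma 1** (Local replacements)**.** *Algorithm 1 stops with $\tau\le2r^*$. For every $p\in P_i\cap G_j$, the points of $\Gamma_i$ within distance $2r^*$ of $p$ include either (1) a point of $G_j$, or (2) points of $q$ distinct groups with indices below $j$.*

*Proof.* Consider the largest candidate $\tau\le2r^*$. Local points in one optimal cluster are within $\tau$ of each other. Hence the points kept from that cluster have distinct groups, and there are at most $q$ of them. So this candidate passes the size test. The second statement follows from the rule for dropping a point and the scanning order. ∎

### 3.2 Coordinator computation

Let $\Phi=\bigcup_i\Gamma_i$. We use the flow test of Anonymous (2027) with enlarged capacities.

**Algorithm 2: Center Selection**

```
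for r in {d(u,v)/2, d(u,v)/3 : u,v ∈ Φ}, in increasing order, do
    Ψ ← a maximal subset of Φ with pairwise distances > 2r,
        built greedily in a fixed order;
    Join u ∈ Ψ to group j if Φ ∩ G_j has a point w(u,j) within 3r of u;
    Use maximum flow to seek an assignment f of Ψ to adjacent groups
        in which each group j is used at most α·k_j times;
    if f exists and |Ψ| ≤ k then return {w(u,f(u)) : u ∈ Ψ};
```

**Lemma 2** (Feasibility of the flow)**.** *The test succeeds for some candidate $r\le r^*$.*

*Proof.* The largest candidate not exceeding $r^*$ gives the same distance comparisons as $r^*$, so we analyze $r=r^*$. The points $u\in\Psi$ have distinct nearest optimal centers $c(u)$. Thus $|\Psi|\le k$.

Apply Lemma 1 to $c(u)\in G_j$. In case (1), send one unit from $u$ to group $j$. In case (2), which forces $j>q$, send $1/q$ to each of the $q$ earlier groups. These arcs exist because $d(u,c(u))\le r^*$. Group $h$ receives at most
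$$k_h+\frac1q\sum_{j>\max\{h,q\}}k_j\le k_h\Big(1+\frac{m-q}{q}\Big)\le\alpha k_h .$$
The capacities are integers, so an integral assignment exists. ∎

**Theorem 1.** *Algorithms 1 and 2 form a deterministic polynomial-time $(7,\alpha)$-protocol in which each worker sends at most $k\lceil m/\alpha\rceil$ records. No party needs to know $r^*$.*

*Proof.* The output is $\alpha$-feasible by construction. Every input point is within $2r^*$ of $\Phi$, every point of $\Phi$ is within $2r$ of $\Psi$, and every point of $\Psi$ is within $3r$ of the output. Lemma 2 gives $r\le r^*$. ∎

## 4 A LOWER BOUND FOR ARBITRARY ONE-ROUND PROTOCOLS

We first construct graphs that contain many hidden assignment tasks, and then turn them into clustering instances.

### 4.1 Contracting gadgets

**Definition 3** (Gadget)**.** *Let $a\ge1$ and $t\ge0$ be integers, and let $D>0$. An $(a,t,D)$-gadget is a bipartite multigraph with clients $L$, servers $R$ and edges $E$, where $|E|\le|L||R|$, together with a random triple $(A,\mu,T)$ such that:*

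1. *$A\subseteq L$ has size $a$, $T\subseteq R$ has size at most $t$, and $\mu$ is a matching of $A$ into $R\setminus T$;*
2. *each fixed edge is* useful*, meaning that it joins $A$ to $R\setminus T$, with probability at most $a/(D|L|)$.*

When $t\ll a$, any assignment of $A$ with small load consists mostly of useful edges. By condition 2, a worker who does not know the triple must keep about $D|L|$ edges to retain enough of them.

**Lemma 3** (Star gadget)**.** *For every integer $D\ge1$ there is a $(1,D-1,D)$-gadget with $|L|=1$ and $|R|=D$.*

*Proof.* Join one client to $D$ servers, match it to a uniformly random one, and let $T$ contain the others. ∎

The next lemma is the main construction.

**Key idea.** Servers are lattice points. Clients correspond to points of a lattice twice as fine, and each is adjacent to a ball of servers. Take a sphere around a hidden center $z$. Each server on the sphere is matched to the client halfway between it and $z$, whose ball touches the sphere from inside. Except near the point of contact, that ball lies well inside the sphere. In high dimension, this interior has far fewer lattice points than the sphere itself.

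**Lemma 4** (Sphere gadget)**.** *For every $\varepsilon\in(0,1)$ there is $\gamma_0>0$ such that, for all sufficiently large $N$, there is an $(a,t,D)$-gadget without parallel edges satisfying*
$$|L|,|R|\le N,\qquad a,D\ge N^{1-\varepsilon},\qquad t\le aN^{-\gamma_0}.$$

*Proof.* Fix an integer $w$ with $w/576\ge(24w)^{1-\varepsilon/2}$, and let $h=\lfloor\ln N/\ln(24w)\rfloor$. For $\lambda\ge1$, let $\mathcal B(\lambda)=\{x\in\mathbb Z^h:\|x\|^2\le\lambda^2h\}$, where the norm is Euclidean. Then
$$|\mathcal B(\lambda)|\le\sum_{x\in\mathbb Z^h}e^{h-\|x\|^2/\lambda^2}\le\big(e(1+\lambda\sqrt\pi)\big)^h\le(8\lambda)^h. \tag{1}$$

*Choosing the sphere.* Let $S_j=\{v\in\mathbb Z^h:\|v\|^2=j\}$. Choose $s\in\{0,\dots,w^2h\}$ to maximize $|S_s|e^{-s/w^2}$, and put $a=|S_s|$. Some $S_j$ with $1\le j\le w^2h$ contains at least $w^h/(w^2h)$ points of $[w]^h$. For large $h$, this gives
$$a\ge \frac{(w/e)^h}{w^2h}\ge(w/3)^h.$$
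Let $T_0=\bigcup_{j\le s-h}S_j$ and $t=|T_0|$. The choice of $s$ gives $|S_j|\le ae^{-(s-j)/w^2}$ for $j\le s$. Hence, for large $h$,
$$t\le a\sum_{i\ge h}e^{-i/w^2}\le 2w^2ae^{-h/w^2}\le ae^{-h/(2w^2)}.$$

*The graph.* Let $L$ and $R$ be disjoint copies of $\mathcal B(3w)$ and $\mathcal B(2w)$. By (1), both have size at most $(24w)^h\le N$. Join $x\in L$ to $y\in R$ when $\|x-2y\|^2\le s$. Draw $z$ uniformly from $[w]^h$, and set
$$A=2z+S_s,\qquad \mu(2z+v)=z+v,\qquad T=z+T_0 .$$
The triangle inequality gives $A\subseteq L$ and $\mu(A),T\subseteq R$. The map $\mu$ is injective and avoids $T$. It follows edges because $(2z+v)-2(z+v)=-v$.

*Useful edges are rare.* Suppose the edge $(x,y)$ is useful. Write $x=2z+v$ and $y=z+u$. Then $\|v\|^2=s$, $\|u\|^2>s-h$, and $\|v-2u\|^2\le s$. By the parallelogram law,
$$2\|v-u\|^2+2\|u\|^2=\|v\|^2+\|v-2u\|^2\le2s .$$
So $\|v-u\|^2<h$. Since $v-u=x-y-z$, we have shown that
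$$(x,y)\text{ is useful only if }\|z-(x-y)\|^2<h. \tag{2}$$
By (1), a fixed edge is useful with probability at most $(8/w)^h$. Condition 2 therefore holds with
$$D=\frac{a\,(w/8)^h}{|L|}\ge(w/576)^h .$$
Since $(24w)^h\ge N/(24w)$, both $a$ and $D$ are at least $N^{1-\varepsilon}$ for large $N$. The bound on $t$ holds with $\gamma_0=1/(4w^2\ln(24w))$. ∎

**Dense Matching-Contractors.** A $\beta$-Matching-Contractor is a union of edge-disjoint matchings such that, for each matching $M$, the other edges at its clients reach at most $|M|/\beta$ servers. By (1), we can greedily choose at least $(w/8)^h$ values of $z$ at pairwise distance greater than $\sqrt h$. Keep only their matchings. An edge in the matching of $z$ has $x-y=z$, so by (2) it is useful for no other chosen value. The result is an $N^{\gamma_0}$-Matching-Contractor with at least $N^{2-2\varepsilon}$ edges.

When there are many more clients than servers, coordinate projections give stronger contraction.

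**Lemma 5** (Projection gadget)**.** *Let $\varepsilon\in(0,1)$, $Q=\lceil4^{1/\varepsilon}\rceil$ and $N=2^h$. For every integer $1\le F\le N^{1-\varepsilon}/2$ there is an $(N/2,\lfloor FN^\varepsilon\rfloor,F/2)$-gadget with $|L|=N^Q$ and $|R|=N$.*

*Proof.* A word of $[Q]^h$ agrees in more than $\varepsilon h$ positions with at most $2^hQ^{h-\varepsilon h}\le Q^h/N$ words. We can therefore greedily choose $F$ words, any two of which agree in at most $\varepsilon h$ positions.

The clients are the binary $h\times Q$ matrices, and $R=\{0,1\}^h$. For each client $x$ and chosen word $c$, add an edge from $x$ to $x[c]=(x_{1,c_1},\dots,x_{h,c_h})$.

Draw a chosen word $c$ uniformly, and fix all entries outside the positions $(i,c_i)$ uniformly at random. This leaves a set $A'$ of $N$ matrices, on which $x\mapsto x[c]$ is injective. Let $T$ consist of all $x[c']$ with $x\in A'$ and $c'\ne c$ a chosen word. Each $c'$ reads at most $\varepsilon h$ unfixed entries, so $|T|\le FN^\varepsilon\le N/2$. Let $A$ consist of $N/2$ matrices $x\in A'$ with $x[c]\notin T$, and put $\mu(x)=x[c]$.

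The edge indexed by $(x,c')$ is useful only if $c'=c$ and $x\in A'$. This has probability $N/(F|L|)$, as required. ∎

### 4.2 From gadgets to communication

We need the following form of a standard Shearer-type argument.

**Lemma 6** (Guessing tags)**.** *Let $\theta=(\theta_e)_e$ consist of independent uniform $b$-bit strings, and let $M$ be a function of $\theta$. Let $S$ be independent of $\theta$ and determine an index set $U$ with $\Pr[e\in U]\le p$ for all $e$. A decoder sees $(M,S)$ and guesses $\theta_e$ for some indices $e\in U$ of its choice. Let $\xi$ be the number of guesses if all are correct, and $0$ otherwise. Then*
$$b\,\mathbb E\xi\le p\,H(M)+\Pr[U\ne\emptyset].$$

*Proof.* Order the indices and put $I_e=I(\theta_e;M\mid\theta_{<e})$, so that $\sum_eI_e=H(M)$. Condition on a value of $S$ with $U\ne\emptyset$. By the chain rule and the independence of the tags, $I(\theta_U;M)\le\sum_{e\in U}I_e$.

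Now reveal the bit that says whether all guesses are correct. When they are, the guessed tags are determined by $M$. Hence $H(\theta_U\mid M)\le1+b|U|-b\,\mathbb E[\xi\mid S]$. Together, the two bounds give $b\,\mathbb E[\xi\mid S]\le1+\sum_{e\in U}I_e$. If $U=\emptyset$, then $\xi=0$. Averaging over $S$ completes the proof. ∎

**Proposition 1** (Reduction)**.** *Let $k\ge m\ge4$ and $\ell\ge2$. Suppose that an $(a,t,D)$-gadget and integers $1\le\sigma\le\ell-1$ and $1\le g\le k/m$ satisfy*
$$\max\{|R|,\ \sigma a+t\}\le m/2,\qquad 2g|L|\le k,\qquad 2\alpha t\le\sigma a. \tag{3}$$
*Then there are quotas, all at least $g$, for which every $(\rho,\alpha)$-protocol sends at least $\frac1{48}\ell kD\log_2(\ell km)$ bits. The hard inputs consist of integers with $O(\log(\rho\ell km))$ bits.*

*Proof.* **Quotas and sites.** Call $\lfloor m/2\rfloor$ groups *ordinary* and give each quota $g$. Divide the remaining quota, which is at least $k/2$, among the other groups so that each gets at least $g$. Set aside a set $B$ of $t$ ordinary groups, and $\sigma$ further disjoint blocks of $a$ ordinary groups each.

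Let $J=\lfloor k/(2g|L|)\rfloor$, so that $k/4\le gJ|L|\le k/2$. Put $\hat L=L\times[J]\times[g]$ and $\hat E=E\times[J]\times[g]$. Thus every client is copied $Jg$ times along with its edges, while the servers are not copied. Create $|\hat L|$ *common sites* and $\sigma$ blocks of $ga$ *private sites*. There are at most $k$ sites in all.

**Random layout.** Independently draw the triple $(A,\mu,T)$, a uniform index $j\in[J]$, and a uniform set of $\sigma$ *special* workers from $[\ell-1]$. Put $\hat A=A\times\{j\}\times[g]$. For each $i<\ell$, choose an injection $\varphi_i$ from $\hat L$ to the sites and an injection $\psi_i$ from $R$ to the ordinary groups, as follows.

- For the $s$-th special worker, $\varphi_i$ maps $\hat A$ onto the $s$-th block of private sites and all other clients to common sites. The map $\psi_i$ sends $T$ into $B$ and $\mu(A)$ onto the $s$-th block of groups, and is otherwise arbitrary.
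- For any other worker, $\varphi_i$ uses only common sites, and $\psi_i$ is arbitrary.

Finally, rename the sites and the ordinary groups by independent uniform permutations, keeping the same symbols for the renamed objects. For each fixed $i$, the pair $(\varphi_i,\psi_i)$ is now a uniform pair of injections whatever the earlier draws were. It is therefore independent of those draws.

**Points.** Let $b=1+\lceil\log_2(\ell km)\rceil\ge6$. For $i<\ell$ and $e\in\hat E$, draw independent uniform $b$-bit tags $\theta_{i,e}$. Fix an injective encoding of all triples (worker, edge, tag) as *offsets* in $[W]$, where $W=\ell|\hat E|2^b$. Since $|\hat E|\le km$, $W$ is polynomial in $\ell km$. Site number $\nu$ is the interval $[\nu\Lambda,\nu\Lambda+W]$, where $\Lambda=\lceil\rho+2\rceil W$.

For each $e\in\hat E$ with endpoints $x$ and $y$, worker $i<\ell$ receives a point of group $\psi_i(y)$ in site $\varphi_i(x)$, at the offset encoding $(i,e,\theta_{i,e})$. Worker $\ell$ receives the left endpoint of every common site. These points are labeled with non-ordinary groups within their quotas, which is possible because $|\hat L|\le k/2$.

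**What a correct output reveals.** Take the points of worker $\ell$ together with each special worker's copies of the edges of $\mu$ at $\hat A$. This set is 1-feasible and meets every site, so $r^*\le W$. Distinct sites are more than $\rho W$ apart. A correct output must therefore have a center in each of the $\sigma ga$ private sites. At most $\alpha gt\le\sigma ga/2$ of these centers belong to groups in $B$.

For special $i$, let $U_i$ be the set of edges of $\hat E$ from $\hat A$ to $R\setminus T$. For other $i$, let $U_i=\emptyset$. A center in a private site whose group is outside $B$ has an offset encoding $(i,e,\theta_{i,e})$ for some $e\in U_i$. So a correct output reveals at least $\sigma ga/2$ such tags.

**Counting information.** Fix $i<\ell$, and condition on $(\varphi_i,\psi_i)$ and all coins of the protocol. The message $M_i$ is then a function of worker $i$'s tags. The conditioning does not change the distribution of $U_i$, so
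$$\Pr[e\in U_i]\le p:=\frac{\sigma}{\ell-1}\cdot\frac1J\cdot\frac{a}{D|L|}.$$
Apply Lemma 6, with $S$ consisting of the whole layout and the other workers' tags. The decoder simulates the coordinator and reads its guesses for $U_i$ from the output offsets, breaking conflicts arbitrarily. When the output is correct, all guesses are correct. The entropy of a prefix-free message is at most its expected length. Removing the conditioning and summing over $i<\ell$ gives
$$b\cdot\frac23\cdot\frac{\sigma ga}2\le p\sum_{i<\ell}\mathbb E|M_i|+\sigma .$$
Since $b\ge6$,
$$\sum_{i<\ell}\mathbb E|M_i|\ge\frac{b\sigma ga}{6p}=\frac{b(\ell-1)\,gJ|L|\,D}{6}\ge\frac{b\,\ell kD}{48}.\qquad∎$$

### 4.3 The trade-off

**Theorem 2.** *Let $k\ge m\ge4$, $\ell\ge2$ and $\rho\ge1$. In each case below, there are positive quotas for which the stated bound holds for every $(\rho,\alpha)$-protocol, even on integer inputs with $O(\log(\rho\ell km))$ bits.*

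1. *If $\ell\ge m$, the protocol sends $\Omega\big(\ell k\lceil m/\alpha\rceil\log(\ell km)\big)$ bits.*
2. *For every $\delta\in(0,1)$ there are $c,\gamma>0$, depending only on $\delta$, such that if $\alpha\le\ell k^\gamma$, the protocol sends at least $c\,\ell k\lceil m/\alpha\rceil\,m^{-\delta}\log(\ell km)$ bits.*

*If $m$ divides $k$, the quotas can all be taken equal in part 1, and also in part 2 when $\alpha\le\ell m^\gamma$.*

*Proof.* Unless stated otherwise, we take $g=\lfloor k/m\rfloor$, which gives equal quotas when $m$ divides $k$.

Use the star gadget with $\sigma=\min\{\ell-1,\lfloor m/4\rfloor\}$ and $D=1+\lfloor\sigma/(2\alpha)\rfloor$. Condition (3) holds, so $\Omega(\ell k\log(\ell km))$ bits are always needed. If $\ell\ge m$, then $D\ge\max\{1,m/(16\alpha)\}$, which proves part 1.

This general bound also proves part 2 if $\alpha\ge m^{1-\delta}$, or if $m$ is bounded in terms of $\delta$. So assume that $\alpha<m^{1-\delta}$ and that $m$ is large. It suffices to satisfy (3) with $D=\Omega(m^{1-\delta}/\alpha)$. Let $\gamma_0$ be given by Lemma 4 for $\varepsilon=\delta$, and put
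$$\gamma_1=\delta\gamma_0/2,\qquad Q=\lceil4^{2/\delta}\rceil,\qquad\gamma=\gamma_1/Q .$$

*Case 1: $\alpha\le\ell m^{\gamma_1}$.* Let $\sigma=\min\{\ell-1,\alpha\}$, and use the sphere gadget with $N=m/(4\sigma)\ge m^\delta/4$. Since $t\le a\le N$, the first two conditions in (3) hold. The third holds because, for large $m$,
$$2\alpha/\sigma\le4m^{\gamma_1}\le(m^\delta/4)^{\gamma_0}\le N^{\gamma_0}.$$
Moreover, $D\ge N^{1-\delta}\ge m^{1-\delta}/(4\alpha)$.

*Case 2: $\ell m^{\gamma_1}<\alpha\le\ell k^\gamma$.* Here $k>m^Q$. Take $\sigma=g=1$. Use the projection gadget with $\varepsilon=\delta/2$, a power of two $N\in(m/8,m/4]$, and $F=\lfloor N^{1-\varepsilon}/(4\alpha)\rfloor$. For large $m$ we have $F\ge2m^{1-\delta}/\alpha\ge1$, so $D\ge m^{1-\delta}/\alpha$. Also $2\alpha t\le N/2=a$, $a+t\le N\le m/4$, and $2|L|=2N^Q\le k$. So (3) holds. ∎

For fixed $\rho\ge7$, a record in these instances has $\Theta(\log(\ell km))$ bits. Theorems 1 and 2 therefore match up to a constant in part 1 and up to $O(m^\delta)$ in part 2.

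**Extension to streams.** Proposition 1 does not charge for the message of worker $\ell$. Take $\ell=2$ and let the first message be the memory state of a streaming algorithm. Then one-pass DSFkC with violation $\alpha\le k^\gamma$ needs $\Omega(km^{1-\delta}/\alpha)$ bits, for any ratio.

The same argument applies to load balancing. In its one-way version, the edges are split between Alice and Bob, Alice sends one message, and Bob outputs an assignment.

**Corollary 1.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for large $n$, every one-way protocol that finds an $n^\gamma$-approximate assignment with probability $2/3$ sends at least $n^{2-\delta}$ bits. The same bound holds for the memory of one-pass algorithms.*

*Proof.* Take the sphere gadget with $N=n/4$ and $\varepsilon=\delta/3$, and split each server $y$ into $(y,0)$ and $(y,1)$. For every edge $e=(x,y)$, Alice holds the edge from $x$ to $(y,\theta_e)$, where the $\theta_e$ are independent uniform bits. Bob draws $(A,\mu,T)$ and joins each client outside $A$ to a new server of its own. The graph has at most $n$ vertices, and the optimal load is 1.

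An assignment of load at most $N^{\gamma_0}/4$ sends at most $a/2$ clients to $T\times\{0,1\}$. It therefore reveals the bits of at least $a/2$ useful edges. Lemma 6 with $b=1$ gives $a/3-1\le H(M)\,a/(D|L|)$. Since $|L|\ge a$, we get $H(M)=\Omega(N^{2-2\varepsilon})$. Take $\gamma=\gamma_0/2$. ∎

## 5 LINEAR-SIZE SUMMARIES FOR LARGE VIOLATIONS

We now show that part 2 of Theorem 2 cannot hold for all $\alpha$.

**Key idea.** A worker repeatedly repairs the sets of clusters that its current summary serves badly. Clusters that need many repairs form a structure resembling a Matching-Contractor, in the spirit of the duality of Assadi et al. (2025). An entropy inequality limits how strongly such a structure can contract.

**Lemma 7** (Entropy inequality)**.** *There is a constant $K$ with the following property. Let $Y_1,Z_1,\dots,Y_K,Z_K$ be functions of a finite random variable $X$ such that each pair $(Y_i,Z_i)$ determines $X$. Then $H(X\mid Y_j,Z_i)\le0.319\,H(X)$ for some $j<i$.*

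*Proof.* We may assume $H(X)>0$ and divide all entropies by it. Fix a small constant $\eta>0$. For $p+q\le5$ and $i_1<\dots<i_{p+q}$, consider
$$H(X\mid Y_{i_1},\dots,Y_{i_p},Z_{i_{p+1}},\dots,Z_{i_{p+q}})\in[0,1].$$
Color each set of at most five indices by these values, rounded to multiples of $\eta$. If $K$ is large enough, Ramsey's theorem gives five indices on which each such value is within $\eta$ of a number $f_{p,q}$ depending only on $(p,q)$. Up to errors $O(\eta)$, and whenever all terms are defined:

- (a) $f_{p,q}\ge f_{p+1,q}+f_{p,q+1}$;
- (b) $f_{p,q}+f_{p+2,q}\ge2f_{p+1,q}$ and $f_{p,q}+f_{p,q+2}\ge2f_{p,q+1}$;
- (c) $f$ is nonincreasing in each index.

For (a), let $V$ be the conditioning variables, and take an index $i$ after their $Y$-indices and before their $Z$-indices. Then
$$H(X\mid V)-H(X\mid V,Y_i)=H(Y_i\mid V)\ge H(Y_i\mid V,Z_i)=H(X\mid V,Z_i).$$
Property (b) is submodularity of entropy, since $H(X\mid V)=H(X)-H(V)$. Property (c) holds because conditioning reduces entropy.

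This system is invariant under exchanging $p$ and $q$. Averaging $f$ with its transpose leaves $f_{0,0}$ and $f_{1,1}$ unchanged, so we may assume that $f$ is symmetric. Suppressing the $O(\eta)$ terms, we have
$$f_{2,0}\ge2f_{2,1}-f_{2,2},\qquad f_{2,0}\ge f_{2,1}+f_{3,0}\ge f_{1,2}+f_{3,2}\ge2f_{2,2}.$$
Twice the first inequality plus the second gives $3f_{2,0}\ge4f_{2,1}$. Next,
$$f_{1,0}\ge2f_{1,1}-f_{2,1},\qquad f_{1,0}\ge f_{1,1}+f_{2,0}.$$
Four times the first plus three times the second gives $7f_{1,0}\ge11f_{1,1}$. Finally, $1\ge2f_{1,0}$ by (a). Thus $f_{1,1}\le7/22+O(\eta)$. Since $7/22<0.319$, a small enough $\eta$ proves the lemma. ∎

Consider a bipartite graph whose servers have integer capacities $\kappa_y\ge0$. A set of clients is *$\beta$-assignable* in an edge set if it can be assigned along those edges with load at most $\beta\kappa_y$ on each server $y$.

**Lemma 8** (Sparsification)**.** *Every such graph $(L,R,E)$ with $|L|\le N$ has a set $E'\subseteq E$ of $O(N)$ edges such that each set of clients that is 1-assignable in $E$ is $O(N^{0.32})$-assignable in $E'$.*

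*Proof.* Let $\beta=\lfloor2N^{0.319}\rfloor+1$, $L_0=L$ and $E_0=\emptyset$. In round $i\ge1$, call $A\subseteq L_{i-1}$ *deficient* if it is 1-assignable in $E$ but its neighbors in $E_{i-1}$ have total capacity less than $|A|/\beta$. Choose a maximal family of disjoint deficient sets, and let $L_i$ be their union. Obtain $E_i$ by adding to $E_{i-1}$ one 1-assignment for each chosen set.

By maximality, $L_{i-1}\setminus L_i$ contains no deficient set. By Hall's theorem, each of its subsets that is 1-assignable in $E$ is $\beta$-assignable in $E_{i-1}$.

We claim that $|L_{s+K}|\le|L_s|/2$ for all $s$. Suppose not, and let $X$ be uniform on $L_{s+K}$. Regard server $y$ as $\kappa_y$ slots, so that each chosen assignment maps its set injectively to slots. For $s<i\le s+K$, let $Z_i$ be the set containing $X$ in round $i$, and let $Y_i$ be the slot of $X$ in that round. The pair $(Y_i,Z_i)$ determines $X$.

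For $s<j<i\le s+K$, the edges added in round $j$ belong to $E_{i-1}$. So $Y_j$ takes fewer than $|A|/\beta$ values on each set $A$ chosen in round $i$. The pair $(Y_j,Z_i)$ thus takes fewer than $|L_i|/\beta<2|L_{s+K}|/\beta$ values, and
$$H(X\mid Y_j,Z_i)>\log_2(\beta/2)>0.319\,H(X).$$
This contradicts Lemma 7 and proves the claim.

Hence $L_i$ becomes empty after $O(\log(2N))$ rounds, and the final edge set $E'$ has size at most $\sum_i|L_i|\le2KN$. Split any 1-assignable set among the layers $L_{i-1}\setminus L_i$ and assign each part separately. The resulting load factor is $O(\beta\log(2N))=O(N^{0.32})$. ∎

**Theorem 3.** *In general metrics there is a deterministic $(7,O(\ell k^{0.32}))$-protocol in which each worker sends $O(k)$ records.*

*Proof.* Worker $i$ chooses $\min\{k,|P_i|\}$ pivots by farthest-first traversal (Gonzalez, 1985). They cover $P_i$ within $2r^*$, since otherwise $k+1$ points would be pairwise more than $2r^*$ apart. The worker partitions $P_i$ into cells by nearest pivot. It joins each cell to the groups that occur in it and applies Lemma 8 with capacities $k_j$. It sends the pivots and, for each retained edge, one point of that group from that cell. Let $\Phi$ be the union of the messages.

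The cells of worker $i$ that meet $C^*$ are 1-assignable: use the group of one optimal center in each. Reassign them along retained edges, and collect the corresponding points over all workers. This gives a subset of $\Phi$ of size at most $k$ that is $\alpha$-feasible for a fixed $\alpha=O(\ell k^{0.32})$. It has a point within $4r^*$ of each optimal center, so its cost is at most $5r^*$.

By exhaustive search, the coordinator finds an $\alpha$-feasible subset of $\Phi$ of size at most $k$ that covers $\Phi$ with minimum radius. This set covers $\Phi$ within $5r^*$, and hence $P$ within $7r^*$. ∎

For $\ell=2$ and $m=k$, this protocol sends $O(k)$ records, whereas the bound of Theorem 1 is about $k^{1.68}$ at the same violation.

**Corollary 2.** *Load balancing has a deterministic one-way $O(n^{0.32})$-approximation that sends $O(n)$ edges.*

*Proof.* Alice sends the edges given by Lemma 8 for unit capacities, and Bob optimizes over these and his own edges. Consider an optimal assignment, of load $\lambda$. The clients that it assigns along Alice's edges split into $\lambda$ sets that are 1-assignable in her graph. Reassigning each set along the transmitted edges gives total load $O(\lambda n^{0.32})$. ∎

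## 6 CONCLUSION

The factor $m$ in one-round fair $k$-center persists under approximate fairness. For $\alpha\le\ell k^{o(1)}$, relaxing the quotas by a factor $\alpha$ saves a factor $\alpha$ in communication and at most $m^{o(1)}$ more, however poor a radius is accepted. Group-wise summaries are therefore essentially optimal in size for every constant violation, already with two workers and equal quotas.

We have not determined the trade-off when $\alpha/\ell$ is a fixed power of $k$, and the protocol of Theorem 3 is not claimed to run in polynomial time. For one-way load balancing with near-linear messages, the exponent of the optimal ratio now lies between the $1/4$ of Assadi et al. (2025) and $0.32$. Its exact value remains open.
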